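\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Necessary and Sufficient Conditions for Robust Absolute Stability of Switched Positive Nonlinear Systems with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise robust absolute stability of switched positive systems with diagonal nonlinearities and one constant delay. Robustness means that stability persists for every finite family of positive subsystems whose matrices are bounded above by slight enlargements of the given ones. For local stability, and for global stability with nonlinearities bounded away from zero at infinity, the exact criterion is a dissipation inequality that is homogeneous of some degree $p\geq1$. It yields a common Lyapunov-Krasovskii functional, and it is strictly weaker than the linear condition of Aleksandrov and Mason, which is the case $p=1$. For global stability with no restriction at infinity, we prove that their condition is necessary as well as sufficient, in the same robust sense, in every dimension $n\geq2$. The scalar case is settled separately.
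\end{abstract}

\section{Introduction}
\label{sec:intro}

Stability tests for nonlinear positive systems usually come from a Lyapunov function, or a Lyapunov-Krasovskii (L-K) functional, of a prescribed shape. Once switching is present, it is rarely known how much is lost by fixing the shape. This paper answers that question, in a robust sense, for switched systems with diagonal nonlinearities and a delay. We start with notation and the known tests.

Inequalities between vectors or matrices are entrywise, and $\gg$ means strict inequality in every entry. We write $e=(1,\ldots,1)^T$, $E=ee^T$, $e_i$ for the unit vectors, and $|x|$ for the vector of absolute values of $x$. A matrix is Metzler if its off-diagonal entries are nonnegative. Logarithms are to base $2$, and $0^0=1$. Differential inequalities hold almost everywhere.

We study the system
\begin{equation}\label{eq:sys}
\dot x(t)=A^{(\sigma)}f(x(t))+B^{(\sigma)}f(x(t-\tau)),\qquad x(t)\in\RR^n,
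\end{equation}
with continuous initial functions. Throughout, $A^{(s)}$ is Metzler and $B^{(s)}$ is nonnegative for $s=1,\ldots,N$. A switching signal $\sigma$ is \emph{admissible} if it is right continuous and piecewise constant, with finitely many switches in bounded intervals. A nonlinearity $f(x)=(f_1(x_1),\ldots,f_n(x_n))^T$ is \emph{admissible} if it is continuous and $\xi f_i(\xi)>0$ for $\xi\neq0$. The system is \emph{absolutely stable} if the origin is globally asymptotically stable for all admissible $f$ and $\sigma$ and all $\tau\geq0$. If only local asymptotic stability is required, we call it \emph{locally absolutely stable}.

Linear Lyapunov functions were used by Persidskii \cite{Per} for one subsystem without delay, and linear functionals by Haddad and Chellaboina \cite{HC} for positive delay systems. Sun and Wang \cite{SW} treated (\ref{eq:sys}) using the entrywise maximum of the $B^{(s)}$. Aleksandrov and Mason \cite[Theorem 2.1]{AM} weakened their hypothesis. They proved that (\ref{eq:sys}) is absolutely stable if some $\nu\gg0$ satisfies
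\begin{equation}\label{eq:AM}
(A^{(s)}+B^{(r)})^T\nu\ll0,\qquad s,r=1,\ldots,N.
\end{equation}

Other shapes give other tests. Weighted sums of integrals of powers of the $f_i$ were used for switched systems without delay in \cite{AP,ACPZ}; see also \cite{A21}. Common diagonal L-K functionals were constructed in \cite{AM18,A18}, and matrix inequalities for Persidskii systems appear in \cite{EA}. Exponential estimates are given in \cite{ZZH,SN}. The comparison method of \cite{SN} works with conditions of the type
\begin{equation}\label{eq:row}
(A^{(s)}+B^{(s)})v\ll0,\qquad s=1,\ldots,N,\qquad v\gg0.
\end{equation}
We know of no converse to any of these tests for general switched families.

Conditions (\ref{eq:AM}) and (\ref{eq:row}) are strict, and they use the matrices only as upper bounds. They therefore certify more than the stability of one family, which suggests the following notion.

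\begin{definition}
An \emph{$\varepsilon$-dominated family} is a finite set of pairs $(A,B)$, with $A$ Metzler and $B$ nonnegative, each of which satisfies
$$A\leq A^{(s)}+\varepsilon E,\qquad B\leq B^{(s)}+\varepsilon E$$
for some $s$. A stability property of (\ref{eq:sys}) holds \emph{robustly} if, for some $\varepsilon>0$, it holds for every $\varepsilon$-dominated family.
\end{definition}

Our aim is to determine exactly when (\ref{eq:sys}) is robustly absolutely stable, both locally and globally. Section \ref{sec:main} states the criteria and proves their sufficiency. Sections \ref{sec:amp} and \ref{sec:nec} prove necessity by constructing destabilising nonlinearities.

\section{Stability Criteria for Switched Nonlinear Systems with Time-Delay}
\label{sec:main}

For $p\geq1$ and $\nu\gg0$, put
$$H_s(u,w)=\sum_{i=1}^n\nu_iu_i^{p-1}\bigl(A^{(s)}u+B^{(s)}w\bigr)_i,\qquad u,w\in\RR^n_+ .$$
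We say that \emph{condition $(C_p)$} holds if there are $\nu\gg0$ and a continuous function $Q:\RR^n_+\to\RR_+$, positively homogeneous of degree $p$, such that
\begin{equation}\label{eq:Cp}
H_s(u,w)+Q(u)-Q(w)<0
\end{equation}
for all $s$ and all $u,w\geq0$ with $(u,w)\neq0$. The associated functional is
\begin{equation}\label{eq:V}
V=\sum_{i=1}^n\nu_iF_i(x_i(t))+\int_{t-\tau}^tQ(|f(x(z))|)\,dz,\qquad
F_i(\xi)=\Bigl|\int_0^\xi|f_i(z)|^{p-1}dz\Bigr| .
\end{equation}
Its first sum is of the kind used in \cite{AP,ACPZ}. The function $Q$, however, need not be a sum of functions of one variable.

\subsection{Main Results}

\begin{theorem}\label{thm:one}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Condition $(C_p)$ holds for some $p\geq1$.
\item[(b)] The system (\ref{eq:sys}) is robustly locally absolutely stable.
\item[(c)] The system (\ref{eq:sys}) is robustly absolutely stable within the class of admissible $f$ with $\liminf_{|\xi|\to\infty}|f_i(\xi)|>0$ for all $i$.
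\end{enumerate}
Under $(C_p)$, (\ref{eq:V}) is a common L-K functional, and the asymptotic stability is global whenever every $F_i(\xi)\to\infty$ as $|\xi|\to\infty$.

If (a) fails, then for every $\varepsilon>0$ there are an $\varepsilon$-dominated family, an admissible switching signal and a globally Lipschitz $f$ with $\inf_{i,\xi\neq0}f_i(\xi)/\xi>0$ for which, with $\tau=1$, the origin is not locally attractive.
\end{theorem}

If the nonlinearities may decay at infinity, the global criterion changes.

\begin{theorem}\label{thm:two}
Let $n\geq2$. Then (\ref{eq:sys}) is robustly absolutely stable if and only if (\ref{eq:AM}) has a solution $\nu\gg0$. If it has none, then for every $\varepsilon>0$ some $\varepsilon$-dominated family has an unbounded solution, with $\tau=1$ and admissible $f$ and $\sigma$.

For $n=1$, absolute stability and robust absolute stability are both equivalent to $A^{(s)}+B^{(s)}<0$ for all $s$.
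\end{theorem}

\textbf{Remark:} Consider any test that, whenever it accepts a family, also accepts all $\varepsilon$-dominated families for some $\varepsilon>0$. If it guarantees local absolute stability, then it implies (a), whatever method was used to derive it. If it guarantees absolute stability and $n\geq2$, then it implies (\ref{eq:AM}).

\subsection{Sufficiency}

We first relate $(C_p)$ to the earlier conditions. A positive diagonal similarity, applied to all the matrices, preserves $(C_p)$: one only has to rescale $\nu$ and the argument of $Q$.

\begin{lemma}\label{lem:compare}
Condition $(C_1)$ is equivalent to the solvability of (\ref{eq:AM}). Condition (\ref{eq:row}) implies $(C_p)$ for all large $p$. In both cases one can take $Q(u)=\sum_i\mu_iu_i^p$.
\end{lemma}

\textbf{Proof:} For $p=1$, add (\ref{eq:Cp}) for mode $s$ at $(e_j,0)$ to (\ref{eq:Cp}) for mode $r$ at $(0,e_j)$. This gives (\ref{eq:AM}). Conversely, as in \cite{AM}, (\ref{eq:AM}) provides $\mu$ with $(B^{(r)})^T\nu\ll\mu\ll-(A^{(s)})^T\nu$ for all $r,s$, and $Q(u)=\mu^Tu$ works.

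Under (\ref{eq:row}) we may assume $v=e$. Take $\nu=e$ and apply $\xi^{p-1}\zeta\leq\xi^p+\zeta^p/p$ to the off-diagonal and delayed terms. This gives
$$H_s(u,w)\leq-c\|u\|_p^p+\frac Cp\bigl(\|u\|_p^p+\|w\|_p^p\bigr),$$
with $c,C>0$ independent of $p$. For $p>2C/c$, take $Q(u)=\frac c2\|u\|_p^p$. \eop

\textbf{Proof of sufficiency in Theorem \ref{thm:one}:} The left side of (\ref{eq:Cp}) is continuous and homogeneous in $(u,w)$, and nondecreasing in the matrix entries. By compactness there are $\varepsilon,c>0$ such that it is at most $-c\|u\|^p$ for every pair $(A,B)$ in every $\varepsilon$-dominated family.

Take any solution for such a family, and put $u=|f(x(t))|$, $w=|f(x(t-\tau))|$. For the active pair $(A,B)$,
$$\frac d{dt}F_i(x_i(t))\leq u_i^{p-1}(Au+Bw)_i .$$
Where $x_i\neq0$, this follows from the sign conditions on $f$, $A$ and $B$. Where $x_i=0$, the left side is zero almost everywhere and the right side is nonnegative. Hence
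\begin{equation}\label{eq:dV}
\dot V\leq-c\|f(x(t))\|^p .
\end{equation}
If initially $V<\min_i\nu_iF_i(\pm\delta)$, then $|x(t)|\ll\delta e$ for all $t\geq0$. This proves stability. Along any bounded solution, $\|f(x(t))\|^p$ is uniformly continuous and integrable. It therefore tends to zero, and so does $x(t)$. If all $F_i$ are radially unbounded, as in (c), then every solution is bounded. \eop

\textbf{Proof of sufficiency, and of the scalar case, in Theorem \ref{thm:two}:} Under (\ref{eq:AM}) we can take $p=1$, so that $F_i(\xi)=|\xi|$. This is the argument of \cite{AM}.

Now let $n=1$. The choice $f(x)=x$, $\tau=0$ shows that $A^{(s)}+B^{(s)}<0$ is necessary. Conversely, these inequalities give $(C_p)$ by Lemma \ref{lem:compare}, so (\ref{eq:dV}) holds robustly. It remains to show that solutions are bounded.

By (\ref{eq:dV}), $y=f(x)$ and $\dot x$ belong to $L^p$. Thus $x$ exists for all time, is uniformly continuous, and spends finite time in each compact interval not containing $0$. It crosses each such interval only finitely often. If $x$ were unbounded, it would therefore tend to $+\infty$ or to $-\infty$. For each $t$ we would then have $F_1(x(t'))\geq F_1(x(t))$ for all large $t'$, and (\ref{eq:dV}) would give
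$$c\int_t^\infty|y|^p\leq Q(1)\int_{t-\tau}^t|y|^p .$$
The tail integrals would decay exponentially, so $y$ and $\dot x$ would lie in $L^1$. This contradicts unboundedness. \eop

In particular, the scalar system of \cite[Example 2.2]{AM}, which has no functional of the form used there, is absolutely stable. The next example shows that the freedom in $Q$ is needed.

\begin{example}
Let $n=N=2$, $A^{(1)}=A^{(2)}=-I$ and
$$B^{(1)}=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
B^{(2)}=\frac15\begin{pmatrix}2&1\\4&2\end{pmatrix}.$$
Setting $u=B^{(s)}w$ in (\ref{eq:Cp}) gives $Q(1,0)<Q(0,1)$ and $Q(1,2)<Q(2,1)$. No function $\mu_1u_1^p+\mu_2u_2^p$, for any $p\geq1$, satisfies both inequalities, and neither does any quadratic form. In particular, (\ref{eq:AM}) and (\ref{eq:row}) fail.

For $p=2$, $\nu=2e$ and $Q=\|\cdot\|_2^2$, the left side of (\ref{eq:Cp}) equals
$$-\|u-B^{(s)}w\|_2^2+\|B^{(s)}w\|_2^2-\|w\|_2^2\leq0 .$$
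It vanishes only on the ray through $u=(1,0)$, $w=(0,1)$ if $s=1$, and on the ray through $u=(1,2)$, $w=(2,1)$ if $s=2$. At both points, $S(u)=u_2|2u_1-u_2|$ satisfies $S(u)<S(w)$. By compactness, $(C_2)$ holds with $Q=\|\cdot\|_2^2+\eta S$ for small $\eta>0$, and Theorem \ref{thm:one} applies.
\end{example}

\section{Amplification in Differential Inequalities with Time-Delay}
\label{sec:amp}

In this section we show that, when $(C_p)$ fails, suitable nonmonotone nonlinearities amplify a signal over successive delay periods. Fix $\varepsilon>0$ and put
$$\hat A^{(s)}=A^{(s)}+\tfrac\varepsilon2E,\quad \hat B^{(s)}=B^{(s)}+\tfrac\varepsilon2E,\quad
\tilde A^{(s)}=A^{(s)}+\varepsilon E,\quad \tilde B^{(s)}=B^{(s)}+\varepsilon E .$$
Let $\Phi_i(v)=\max_s((\hat A^{(s)}+\hat B^{(s)})v)_i$. For large $c$ we have $\Phi(v)+cv\gg0$ on the unit simplex. Brouwer's theorem, applied to the normalisation of this map, gives $v\gg0$ and $\lambda\in\RR$ with $\Phi(v)=\lambda v$. Rescaling the coordinates of $x$ and $f$, we may assume that
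\begin{equation}\label{eq:eig}
\Phi(e)=\lambda e .
\end{equation}
After this similarity we still have $\hat A^{(s)}\gg A^{(s)}$ and $\hat B^{(s)}\gg B^{(s)}$. Moreover, there are $\theta>1$ and $0<\beta\leq a$ such that, in every mode,
\begin{equation}\label{eq:const}
\tilde a_{ii}\geq\hat a_{ii}\geq-a,\qquad
\tilde a_{ij}\geq\theta\hat a_{ij}\geq\beta\ \ (i\neq j),\qquad
\tilde b_{ij}\geq\theta\hat b_{ij}\geq\beta .
\end{equation}
This notation is kept for the rest of the paper.

\subsection{Cycles and Chains}

Let $p\geq0$. A \emph{$p$-cycle} is a sequence of modes $s_r$ and vectors $u^r\gg0$, $r\in\ZZ$, of some period $R$, such that
\begin{equation}\label{eq:cycle}
\sum_{r=1}^R(u^r_i)^{p-1}\bigl(\hat A^{(s_r)}u^r+\hat B^{(s_r)}u^{r-1}\bigr)_i>0,\qquad i=1,\ldots,n .
\end{equation}

\begin{lemma}\label{lem:alt}
If there is no $p$-cycle, then $p\geq1$ and $(C_p)$ holds.
\end{lemma}

\textbf{Proof:} For each periodic sequence, form the vector of the sums in (\ref{eq:cycle}), divided by $R$. The closure of the set of these vectors is convex, because joining many periods of two sequences alters only two terms. It misses the open positive orthant. By separation, there is a nonzero $\nu\geq0$ such that
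\begin{equation}\label{eq:cyc}
\sum_{r=1}^R\hat H_{s_r}(u^r,u^{r-1})\leq0
\end{equation}
for all periodic sequences. Here $\hat H_s$ is defined like $H_s$, using $\hat A^{(s)}$ and $\hat B^{(s)}$.

If some $\nu_j=0$, the constant sequence $e+ce_j$ violates (\ref{eq:cyc}) for large $c$. If $p<1$, the sequence alternating between $e$ and $\eta e$ violates it for small $\eta$. So $\nu\gg0$ and $p\geq1$, and (\ref{eq:cyc}) extends by continuity to $u^r\geq0$.

Following the available storage construction of Willems \cite{Wil}, define
$$Q(w)=\sup\sum_{r=1}^l\hat H_{s_r}(u^r,u^{r-1}),$$
where the supremum is over $l\geq0$, all modes, and all $u^r\geq0$ with $u^0=w$. Close such a sequence by appending $0$ and then $w$. Since $\hat H_s(0,u^l)\geq0$, (\ref{eq:cyc}) gives $0\leq Q(w)\leq-\hat H_1(w,0)$. The function $Q$ is homogeneous of degree $p$ and is a supremum of nondecreasing affine functions. Thus $Q(|w|)$ is finite and convex on $\RR^n$, and $Q$ is continuous.

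By definition, $\hat H_s(u,w)+Q(u)\leq Q(w)$. For $(u,w)\neq0$ we have $H_s<\hat H_s$, unless $p>1$ and $u=0$. In that case (\ref{eq:Cp}) asks for $Q(w)>0$, which holds because $Q(w)\geq\hat H_s(\eta w,w)>0$ for small $\eta$. \eop

We shall build trajectories one delay period at a time, each period using a new part of the graph of the nonlinearity.

\begin{definition}
A \emph{chain} of length $K$ on $[0,T]$, with bounded measurable input $y^0:[0,T]\to\RR^n_+$, consists of \emph{stages} $k=1,\ldots,K$. Stage $k$ comprises an admissible signal $\sigma_k$, a Lipschitz path $x^k$ with
$$0=x^k(0)\leq x^k(t)\leq x^k(T)=:X^k,\qquad X^k\gg0,$$
and continuous functions $g^k_i:[0,X^k_i]\to\RR_+$ vanishing at both endpoints. The \emph{outputs} $y^k_i(t)=g^k_i(x^k_i(t))$ must satisfy
\begin{equation}\label{eq:chain}
\dot x^k\leq\tilde A^{(\sigma_k)}y^k+\tilde B^{(\sigma_k)}y^{k-1}.
\end{equation}
\end{definition}

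A coordinate resting at a zero of $g_i^k$ always satisfies its row of (\ref{eq:chain}). Three operations on chains will be used.
\begin{itemize}
\item \emph{Rescaling.} For $c,d>0$, replace $y^k(t)$ by $cy^k(t/d)$ and $x^k(t)$ by $cd\,x^k(t/d)$.
\item \emph{Juxtaposition.} Finitely many chains of equal length on nonoverlapping subintervals form one chain. For each $k$ and $i$, lay the graphs of the functions $g^k_i$ end to end, and let $x^k$ rest outside the subintervals.
\item \emph{Continuation.} A chain can be followed by any chain on the same interval whose input is at most its last output.
\end{itemize}

\subsection{A Single Exponent}

The next lemma is the key step. An input whose size in $L^p$ is polynomial in $K$ produces an exponentially large output. Put
$$a_0=\max_{s,i}\ \sum_{j\neq i}\hat a^{(s)}_{ij}\Big/\sum_j\hat b^{(s)}_{ij}.$$

\begin{lemma}\label{lem:amp}
Suppose a $p$-cycle is given, with $U^{-1}\leq u^r_i\leq U$. Let $D\geq2$ be an integer with $\theta^{D-2}\geq1+a_0U^2$. Then there is a constant $C$ such that, for each $K\geq1$ and $L=5DK+4$, there are a finite set $\Pi\subset\RR$ and positive numbers $\delta_\pi,\varphi_\pi$, $\pi\in\Pi$, which satisfy
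\begin{equation}\label{eq:size}
U^{-L}\leq\varphi_\pi\leq U^L,\qquad\sum_{\pi\in\Pi}\delta_\pi\varphi_\pi^p\leq CK^C
\end{equation}
and have the following property.

Let $m\geq1$. Let nonoverlapping subintervals of $[0,T]$ be arranged in successive groups, indexed in increasing order by $\Pi$, where group $\pi$ consists of $m$ intervals of length $\delta_\pi/m$. If $y^0\geq U\varphi_\pi e$ on group $\pi$ for every $\pi$, then there is a chain of length $K$ with input $y^0$ such that:
\begin{enumerate}
\item[(i)] $y^K\geq\theta^KU^{-1}e$ on finitely many intervals of total length $1/2$;
\item[(ii)] $X^K\geq\theta^Ke/C$;
\item[(iii)] $|\dot x^k|\leq Cy^k$, and each $g^k_i$ has finitely many zeros.
\end{enumerate}
\end{lemma}

\textbf{Proof:} We want to follow the cycle repeatedly. The difficulty is that a coordinate which returns to an earlier position must reproduce its earlier output. We arrange this with a tower for the commuting maps $\xi\mapsto q\xi\bmod1$, in the spirit of Rokhlin's lemma (compare \cite{AC}).

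\emph{Step 1: an auxiliary path.} Let $c_{ir}$ be the summands in (\ref{eq:cycle}). By the prime number theorem, for large $M$ there are integers $q_{ir}\leq Mc_{ir}$ such that the $nR$ numbers $|q_{ir}|$ are distinct primes and $Z_i=R^{-1}\sum_rq_{ir}>0$ for all $i$. The index $r$ is read modulo $R$. Put $v^r_i=q_{ir}(u^r_i)^{1-p}/M$, so that
\begin{equation}\label{eq:vel}
v^r\leq\hat A^{(s_r)}u^r+\hat B^{(s_r)}u^{r-1}.
\end{equation}
Let $z_i:\RR\to\RR$ be continuous, with $z_i(0)=0$ and slope $q_{ir}$ on $(r,r+1)$. Choose $\eta\in(0,1]$ with $\eta|z_i(\pi)/Z_i-\pi|\leq1$ for all $i$ and all real $\pi$. None of these choices depends on $K$.

\emph{Step 2: the tower.} Let $P=\prod|q_{ir}|^L$. For $\alpha\in\ZZ^{nR}$ with $\|\alpha\|=\sum|\alpha_{ir}|\leq L$, define
$$q^\alpha=\prod q_{ir}^{\alpha_{ir}},\quad
u^\alpha=\prod(u^r_i)^{\alpha_{ir}},\quad
\omega_\alpha=\frac{|q^\alpha|}P,\quad
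\Gamma_\alpha=q^\alpha\bigl(\sqrt2+P^{-1}\ZZ\bigr).$$
The sets $\Gamma_\alpha$ consist of irrational numbers. They are disjoint, since the rationals $q^\alpha$ are distinct. Each is an arithmetic progression whose step $\omega_\alpha$ is the reciprocal of an integer, so it is invariant under integer translations. For $\pi\in(r,r+1)$ we have $z_i(\pi)-q_{ir}\pi\in\ZZ$. Hence, with $1_{ir}$ the unit multi-index,
\begin{equation}\label{eq:tower}
\pi\in\Gamma_\alpha\iff z_i(\pi)\in\Gamma_{\alpha+1_{ir}},
\end{equation}
provided both multi-indices have norm at most $L$.

Let $\Pi$ consist of the points $\pi\in\Gamma_\alpha$ with $\|\alpha\|+\eta|\pi|\leq L-1$. For such a point put $\varphi_\pi=u^\alpha$ and $\delta_\pi=\omega_\alpha(u^\alpha)^{-p}$. The sum in (\ref{eq:size}) is then at most $(2L+1)^{nR}(2L/\eta+1)$, so (\ref{eq:size}) holds.

\emph{Step 3: a cutoff.} Let $\chi(\rho)=\min(1,\theta^{1-\rho})$ for $\rho\leq D$, and $\chi(\rho)=0$ for $\rho>D$. For $\zeta\in\Gamma_\alpha$ put
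$$\rho_i(\zeta)=\tfrac15\bigl(\|\alpha\|+\eta|\zeta|/Z_i\bigr),\qquad
\chi_{ik}(\zeta)=\theta^k\chi\bigl(\rho_i(\zeta)-D(K-k)\bigr).$$
Given $i$ and $1\leq k\leq K$, call $\zeta$ \emph{marked} if $\chi_{ik}(\zeta)>0$. There are finitely many marked points. If $\pi$ is real and $z_i(\pi+k)$ is marked, then $\pi$ is not an integer, and (\ref{eq:tower}) shows that $\pi\in\Gamma_\alpha$ with
$$\|\alpha\|+\eta|\pi|\leq5D(K-k+1)+2+k\leq L-1 .$$
Thus $\pi\in\Pi$.

For any $\pi\in\Pi\cap\Gamma_\alpha$, the number $5\rho_i(z_i(\pi+k))$ is within $2$ of $\|\alpha\|+\eta|\pi+k|$. Consequently, for all $i$ and $j$,
\begin{equation}\label{eq:near}
\bigl|\rho_j(z_j(\pi+l))-\rho_i(z_i(\pi+k))\bigr|\leq1,\qquad l\in\{k-1,k\}.
\end{equation}

\emph{Step 4: the stages.} Let $b(t)=\min(1,4t,4-4t)$ on $[0,1]$, and define $G$ on $[0,3/4]$ by $G(\int_0^tb)=b(t)$. A \emph{hump} of height $h$ and scale $l$ is a translate of the graph of $hG(\xi/l)$. It is symmetric. Crossing it in either direction in time $d$, with speed $(l/d)b(t/d)$, produces the output $hb(t/d)$.

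To build $g^k_i$, go through the marked points in increasing order. For a marked $\zeta\in\Gamma_\alpha$, lay down a block of $m$ humps with
$$\text{height }\ \chi_{ik}(\zeta)\,u^\alpha,\qquad
\text{scale }\ \chi_{ik}(\zeta)\,\omega_\alpha(u^\alpha)^{1-p}/(mM).$$

On group $\pi$, put $r=\lfloor\pi\rfloor+k$ and $\sigma_k=s_r$. If $z_i(\pi+k)$ is marked, let $x^k_i$ cross its block in the direction given by the sign of $q_{ir}$, one hump in each interval of the group. At all other times $x^k_i$ rests. Outside the groups, use any fixed mode.

The function $z_i(\cdot+k)$ runs from $-\infty$ to $+\infty$. It meets marked points only at arguments in $\Pi$, and crosses them there. So $x^k_i$ passes through the blocks exactly as $z_i(\cdot+k)$ passes through the marked points. It is therefore a continuous path from the left end of the graph to the right end.

Write $\chi_i=\chi_{ik}(z_i(\pi+k))$, and write $b$ also for the profile rescaled to the current interval. By (\ref{eq:tower}), on group $\pi$ we have
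\begin{equation}\label{eq:out}
y^k_i=\chi_i\,\varphi_\pi u^r_i\,b,\qquad \dot x^k_i=\chi_i\,\varphi_\pi v^r_i\,b .
\end{equation}
This gives (iii).

\emph{Step 5: the inequality.} Row $i$ of (\ref{eq:chain}) needs checking only on a group where $\chi_i>0$. There $\rho:=\rho_i(z_i(\pi+k))-D(K-k)\leq D$. By (\ref{eq:near}) and (\ref{eq:out}),
$$y^{k-1}\geq\theta^{k-1}\varphi_\pi u^{r-1}b .$$
For $k=1$ this follows instead from the hypothesis on $y^0$. Put
$$Y=\sum_{j\neq i}\hat a^{(s_r)}_{ij}u^r_j,\qquad W=(\hat B^{(s_r)}u^{r-1})_i .$$
By (\ref{eq:const}), (\ref{eq:vel}) and (\ref{eq:out}), it suffices to prove
$$\chi_i(Y+W)\leq\theta\bigl(\min_j\chi_j\bigr)Y+\theta^kW .$$
If $\rho\leq D-1$, this holds because $\chi_i\leq\theta^k$ and, by (\ref{eq:near}), $\chi_i\leq\theta\chi_j$ for all $j$. Otherwise $\chi_i\leq\theta^{k+2-D}$, and it holds because $Y+W\leq(1+a_0U^2)W\leq\theta^{D-2}W$.

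\emph{Step 6: the last output.} The points of $\Gamma_0\cap(-K,1-K)$ lie in $\Pi$. They have $\varphi_\pi=1$, and their $\delta_\pi$ sum to $1$. For these points $\rho_i(z_i(\pi+K))\leq3/5$, so in stage $K$ we have $\chi_i=\theta^K$ and $r=0$. As $b=1$ on half of each interval, (i) follows. The corresponding blocks are distinct and have total width $\frac34\theta^K|v^0_i|$, which gives (ii). The points $z_i(\pi+K)$ are marked in every stage, so $X^k\gg0$ for all $k$. \eop

\subsection{All Exponents}

When every $(C_p)$ fails, the special input of Lemma \ref{lem:amp} can be replaced by a constant one. The exponent to use is the slope of a rate function.

\begin{lemma}\label{lem:growth}
Suppose $(C_p)$ fails for all $p\geq1$. Then for every $S>0$ there is a chain on $[0,1]$ with input $e$ whose last output satisfies $\int_0^1y^K\,dt\geq Se$.
\end{lemma}

\textbf{Proof:} Let $\mu_k(\Delta)\in[0,1]$ be the supremum, over chains of length $k$ on $[0,1]$ with input $e$, of the total length of finitely many nonoverlapping intervals on which $y^k\geq2^\Delta e$. It is nonincreasing in $\Delta$. Continuing one chain by rescaled copies of another, one in each of these intervals, gives
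\begin{equation}\label{eq:super}
\mu_{k+l}(\Delta+\Delta')\geq\mu_k(\Delta)\,\mu_l(\Delta').
\end{equation}

We first find $\Delta_0>0$ with $\mu_1(\Delta_0)>0$. In (\ref{eq:eig}) we have $\lambda>0$, since otherwise (\ref{eq:row}) would hold, contrary to Lemma \ref{lem:compare}. So for each $i$ there is a mode $s_i$ with $((\hat A^{(s_i)}+\hat B^{(s_i)})e)_i>0$. Fix $D$ as in Lemma \ref{lem:amp} for $U=2$. Put $u^r=e+(U-1)e_r$, with $r$ read modulo $n$, and choose $U\in(1,2]$ so close to $1$ that
$$U^{5D+6}<\theta,\qquad(\hat A^{(s_i)}u^i+\hat B^{(s_i)}u^{i-1})_i>0\quad\text{for all }i .$$
For large $p$ this is a $p$-cycle. Indeed, the term $r=i$ in (\ref{eq:cycle}) carries the factor $U^{p-1}$, and the other terms do not depend on $p$. With $K=m=1$, Lemma \ref{lem:amp} turns the constant input $U^{5D+5}e$ into an output that is at least $\theta U^{-1}e$ on some interval. After rescaling, $\Delta_0=\log(\theta U^{-5D-6})$ has the required property.

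For $\Delta<\Delta_0$, put $\Psi_k(\Delta)=-k^{-1}\log\mu_k(k\Delta)$. By (\ref{eq:super}) and Fekete's subadditivity lemma, $\Psi_k$ converges to the finite function $\Psi=\inf_k\Psi_k\geq0$. This limit is nondecreasing and, by (\ref{eq:super}), midpoint convex. So it is convex and continuous. Since the $\Psi_k$ are monotone, the convergence is locally uniform.

Fix $\Delta$ with $0<\Delta<\min(\Delta_0,\log\theta)$ at which $\Psi$ is differentiable. We claim that $\Psi(\Delta)=0$. This will prove the lemma, for then $2^{k\Delta}\mu_k(k\Delta)\to\infty$.

Let $p=\Psi'(\Delta)\geq0$. Lemma \ref{lem:alt} provides a $p$-cycle, and we apply Lemma \ref{lem:amp} to it, with its own $U$, $D$ and $C$. The numbers $l_\pi=\log(U\varphi_\pi)$ satisfy $|l_\pi|\leq C'K$, with $C'$ independent of $K$. Given $\gamma>0$, differentiability lets us choose an integer $J$ such that $\Delta+C'/J<\Delta_0$ and
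$$\Psi(\Delta+h)\leq\Psi(\Delta)+ph+\gamma/J\qquad\text{for }|h|\leq C'/J .$$
Put $k=JK$. For large $K$, uniform convergence gives
$$\mu_k(k\Delta+l_\pi)\geq2^{-k\Psi(\Delta)-2\gamma K}(U\varphi_\pi)^{-p},\qquad\pi\in\Pi .$$
Hence, for each $\pi$, there is a chain of length $k$ with input $e$, on an interval of length at most
$$4\delta_\pi(U\varphi_\pi)^p\,2^{k\Psi(\Delta)+2\gamma K},$$
such that $y^k\geq2^{k\Delta}U\varphi_\pi e$ on finitely many intervals of total length $2\delta_\pi$. For one large $m$, common to all $\pi$, these contain $m$ nonoverlapping intervals of length $\delta_\pi/m$.

Juxtapose these chains in the order of $\Pi$. By (\ref{eq:size}), the total duration satisfies
$$T\leq4U^pCK^C\,2^{k\Psi(\Delta)+2\gamma K}.$$
Continue with the chain of Lemma \ref{lem:amp}, with amplitudes multiplied by $2^{k\Delta}$. For large $K$ we have $\theta^K/U\geq2^{K\Delta}$, so $\mu_{k+K}((k+K)\Delta)\geq1/(2T)$. Therefore
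$$(k+K)\Psi(\Delta)\leq\log(2T)\leq k\Psi(\Delta)+2\gamma K+O(\log K).$$
Letting $K\to\infty$ gives $\Psi(\Delta)\leq2\gamma$, and $\gamma$ was arbitrary. \eop

\section{Destabilising Nonlinearities}
\label{sec:nec}

We now turn chains into solutions of switched systems. For $\Lambda\geq a$, let $\mathcal F_\Lambda$ consist of the pairs obtained from some $(\tilde A^{(s)},\tilde B^{(s)})$ by replacing row $i$ with $(-\Lambda e_i^T,0)$, for all $i$ in an arbitrary subset of $\{1,\ldots,n\}$. In the original coordinates, this is an $\varepsilon$-dominated family with at most $2^nN$ members.

\subsection{From Inequalities to Solutions}

The following lemma is a simple form of extremal aiming \cite{KS}.

\begin{lemma}\label{lem:track}
Let $f$ and $\sigma$ be admissible, and let $\bar x:[-1,\infty)\to(0,\infty)^n$ be locally Lipschitz. Suppose that on each bounded subinterval of $[0,\infty)$ there is a margin $\gamma>0$ with
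\begin{align}
\dot{\bar x}(t)&\leq\tilde A^{(\sigma)}f(\bar x(t))+\tilde B^{(\sigma)}f(\bar x(t-1))-\gamma e,\label{eq:up}\\
\dot{\bar x}(t)&\geq-\Lambda f(\bar x(t))+\gamma e.\label{eq:low}
\end{align}
Then, for $\tau=1$ and some admissible switching signal, the family $\mathcal F_\Lambda$ has a solution with $x(t)\geq\bar x(t)/2$ for all $t$.
\end{lemma}

\textbf{Proof:} Choose nonincreasing sequences $0<\delta_k\leq\gamma_k$, $k\geq0$, such that on $[0,k+2]$ we have $2\delta_ke\leq\bar x$, and (\ref{eq:up}), (\ref{eq:low}) hold with margin $\gamma_k$ even when each argument of each $f_i$ is moved by at most $2\delta_k$.

Put $x=\bar x$ on $[-1,0]$. Divide $[k,k+1]$ into finitely many short intervals on which $\sigma$ is constant. On each of them, use the row $(-\Lambda e_i^T,0)$ if $x_i\geq\bar x_i$ at the left endpoint, and row $i$ of mode $\sigma$ otherwise.

Assume inductively that the errors $|x_i-\bar x_i|$ are at most $\delta_k$ at time $k$ and, if $k\geq1$, at most $\delta_{k-1}$ on $[k-1,k]$. As long as they stay below $2\delta_k$, the difference $x_i-\bar x_i$ decreases in the first case and increases in the second. Its speed lies between $\gamma_k$ and a constant $C_k$ that is independent of the partition. Take the mesh below $\delta_{k+1}/C_k$. An error of size $d$ at a left endpoint is then at most $\max(d-\gamma_kt,\delta_{k+1})$ after time $t$ in that interval. So the solution continues through $[k,k+1]$ with errors at most $\delta_k$, and ends with errors at most $\delta_{k+1}$. \eop

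The functions in a chain have zeros. We remove them by adding a positive diagonal function $h$. Put $\kappa=\beta/(2a)\leq1/2$. By (\ref{eq:const}), if
\begin{equation}\label{eq:floor}
h_i(x_i(t))\leq\kappa\,h_j(x_j(t-1))\quad\text{for some }j,
\end{equation}
then in every mode
$$\bigl(\tilde A^{(s)}h(x(t))+\tilde B^{(s)}h(x(t-1))\bigr)_i\geq a\,h_i(x_i(t))>0 .$$
Adding such an $h$ therefore also creates the margin in (\ref{eq:up}).

\subsection{Nonconvergent Solutions near the Origin}

\textbf{Proof of necessity in Theorem \ref{thm:one}:} Suppose (a) fails. Take the chain of Lemma \ref{lem:growth} with $S=(16a+4)/\beta$. Compress it to duration $1/2$ and juxtapose two copies. The new chain on $[0,1]$ has input $e$ and $\int_0^{1/2}y^K\geq Se/2$. It also satisfies
\begin{equation}\label{eq:half}
x^k_i(t)\leq X_i^k/2\ \ \text{for }t\leq1/2,\qquad x^k_i(t)\geq X_i^k/2\ \ \text{for }t\geq1/2 .
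\end{equation}

\emph{A periodic path with a jump.} Put $x(0)=e$ and $x(k-1+t)=x(k-1)+x^k(t)$ for $0\leq t\leq1$, $1\leq k\leq K$. Join the signals $\sigma_k$ in the same way. Define $g_i$ on $[1,x_i(K)]$ by laying the graphs of the $g^k_i$ end to end. Set $g_i=0$ below $1$, and $g_i(\xi)=\min(\xi-x_i(K),2)$ above $x_i(K)$.

On $[K,K+2]$, take any fixed mode and let $x(t)\geq x(K)$ solve
$$\dot x=-2a\,g(x)+\beta w(t),$$
where $w(t)=y^K(t-K)$ for $t\leq K+\frac12$, and $w=0$ afterwards. On $[K+\frac12,K+2]$ we have $x_i(t)-x_i(K)\geq\beta S/2-8a=2$, so $g(x(t))=2e$ there. Extend $x$ and $\sigma$ with period $K+2$. Every coordinate jumps down at the end of each period.

By (\ref{eq:half}), $x_i(t)-x_i(t-1)\geq\frac12\min_kX^k_i$ on $[1,K+\frac12]$. So $h_i(\xi)=\kappa\exp(-c(\xi-1))$ satisfies (\ref{eq:floor}) there, with $j=i$, when $c$ is large. Put $f=g+h$ on $(0,\infty)$. Away from the jumps, (\ref{eq:up}) holds with a uniform margin:
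\begin{itemize}
\item On $[0,1]$ the delayed value of $f$ is at least $2e$, while the chain needs only $e$. The margin is at least $\beta-a\kappa=\beta/2$.
\item On $[1,K+\frac12]$ the margin comes from (\ref{eq:floor}).
\item On $[K+\frac12,K+2]$ we have $\dot x_i=-4a$, whereas $-af_i(x_i)\geq-3a$.
\end{itemize}

\emph{Removing the jump.} On the last $\delta$ time units of each period, replace $x$ by a linear descent to $e$. Every velocity there is at most $-2/\delta$, so (\ref{eq:up}) holds for small $\delta$. The only other times affected are those in $[1-\delta,1]$, modulo the period. There the right side of (\ref{eq:up}) drops by at most a constant $C$ independent of $\delta$.

To compensate, subtract $\psi(t)e$ from the path. Here $\psi$ is periodic, rises linearly from $0$ to $C\delta$ on $[1-\delta,1]$, returns linearly to $0$ on $[1,2]$, and vanishes on the rest of the period. All other effects of $\psi$ on (\ref{eq:up}) tend to zero uniformly with $\delta$. For small $\delta$ we obtain a periodic Lipschitz path $\bar x\geq e/2$ satisfying (\ref{eq:up}).

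\emph{The nonlinearity.} Choose $\Omega>1$ with $\bar x\leq\Omega e/4$. On $[1/2,\Omega/4]$, replace each $f_i$ by a positive piecewise linear function close enough to keep a margin. Extend it linearly to $[\Omega/4,\Omega/2]$ so that $f_i(\Omega/2)=\Omega f_i(1/2)$. Redefine it on the rest of $\RR$ by
$$f_i(\Omega\xi)=\Omega f_i(\xi),\qquad f_i(-\xi)=-f_i(\xi).$$
Then $f$ is globally Lipschitz and $\inf f_i(\xi)/\xi>0$. Inequality (\ref{eq:low}) holds for large $\Lambda$.

Lemma \ref{lem:track} now gives a solution $x\geq e/4$ for the family $\mathcal F_\Lambda$. The functions $\Omega^{-l}x$, $l=1,2,\ldots$, are solutions for the same switching signal. Their initial functions tend to zero, and none of them converges to the origin. Since $\varepsilon$ was arbitrary, both (b) and (c) fail. \eop

\subsection{Unbounded Solutions}

In the last construction, the first coordinate decays to zero and drives all the others to infinity.

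\medskip
\textbf{Proof of necessity in Theorem \ref{thm:two} for $n\geq2$:} Suppose (\ref{eq:AM}) has no solution $\nu\gg0$. By Lemmas \ref{lem:compare} and \ref{lem:alt} there is a $1$-cycle. Apply Lemma \ref{lem:amp} with $p=m=1$, placing the intervals inside $(0,T)$. By (\ref{eq:size}) we may take the input $\phi(t)e$, where $\phi$ is continuous, positive on $(0,T)$, zero at both ends, and
$$\int_0^T\phi\,dt\leq2UCK^C .$$
Put $\Lambda=\max(a,C)$, which does not depend on $K$.

\emph{Supplying the input.} With $c=(a+1)/\beta>1$, add a stage $0$ given by
$$y^0_1=c\phi,\quad\dot x^0_1=-ac\phi,\qquad y^0_i=\dot x^0_i=\phi\quad(i\geq2).$$
Each $x^0_i$ is strictly monotone, so $y^0_i$ is a continuous function $g^0_i$ of $x^0_i$, vanishing at both ends. We have $y^0\geq\phi e$, and by (\ref{eq:const}) this stage satisfies (\ref{eq:chain}) with no delayed input. All stages $0,\ldots,K$ satisfy $\dot x^k\geq-\Lambda y^k$.

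\emph{Rounds.} Let $k\geq1$. By (iii), $\int_0^{X^k_1}d\xi/g^k_1(\xi)\leq CT$. So the first coordinate can \emph{descend} from $X^k_1$ to $0$, following $\dot x_1=-\Lambda g^k_1(x_1)$, in time at most $T$. A descent satisfies its own row of (\ref{eq:chain}), because $\Lambda\geq a$. It adds only nonnegative terms to the right sides of the other rows and of the next stage.

Extend all stages to $[-T,2T]$ by resting, except that for $k\geq1$ the first coordinate descends during $[T,2T]$. Repeat each extended stage $2l$ times in succession. In stages $k\geq1$ the first coordinate reuses one copy of its graph; we let it start at $X^k_1$ and descend during the first copy of $[-T,0]$. In all other cases, each repetition uses a new adjacent copy of the graph. Call the resulting $K+1$ stages a \emph{round}.

In each stage of a round, the first coordinate travels from the right end of its graph to the left end, and the others from left to right. Over the whole round, the first coordinate loses
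$$2l\,ac\int_0^T\phi\,dt+\sum_{k=1}^KX^k_1,$$
while by (ii) every other coordinate gains at least $2l\theta^K/C$.

Given $j\geq1$, choose $K$ and then $l$ so large that each gain is at least $2^j$ times the loss. Rescale time so that each stage lasts one unit. Then reduce the amplitude so that all graphs have height at most $2^{-j}$, and so that the loss equals $2^{-j}/N_j$ for some integer $N_j$. Rescaling preserves (\ref{eq:chain}), the bound $\dot x^k\geq-\Lambda y^k$, and the ratio of gain to loss. Call the result a round of type $j$.

\emph{The trajectory.} Start from $\bar x(-1)=e$. Run, one stage after another, $N_1$ rounds of type $1$, then $N_2$ rounds of type $2$, and so on. Attach each new graph to the left of the earlier ones for the first coordinate, and to the right for the others. The rounds of type $j$ together lower $\bar x_1$ by $2^{-j}$ and raise every other coordinate by at least $1$. Hence $\bar x_1$ stays positive and tends to $0$, while $\bar x_i\to\infty$ for $i\geq2$.

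We obtain continuous nonnegative functions $g_1$ on $[0,1]$, with $g_1(0)=0$, and $g_i$ on $[1,\infty)$ for $i\geq2$. For $t\geq0$,
$$-\Lambda g(\bar x(t))\leq\dot{\bar x}(t)\leq\tilde A^{(\sigma)}g(\bar x(t))+\tilde B^{(\sigma)}g(\bar x(t-1)).$$

Let $\ell_i$ be the piecewise linear interpolant of the values $\ell_i(\bar x_i(k))=k$, $k=-1,0,1,\ldots$. The number of repetitions is even, so the coordinates $i\geq2$ satisfy (\ref{eq:half}) in every stage. Thus, for $t\geq0$,
$$\ell_i(\bar x_i(t))\geq\ell_i(\bar x_i(t-1))+\tfrac12\quad(i\geq2),\qquad
\ell_1(\bar x_1(t))\geq\lfloor t\rfloor\geq\ell_2(\bar x_2(t-1)).$$
Put $h_i=\kappa^{2\ell_i}$ for $i\geq2$, and $h_1=\kappa^{2\ell_1+1}$ with $h_1(0)=0$. Then (\ref{eq:floor}) holds for every $i$. So $f=g+h$, extended to an admissible nonlinearity, satisfies (\ref{eq:up}) and (\ref{eq:low}). By Lemma \ref{lem:track}, the family $\mathcal F_\Lambda$ has a solution with $x_2(t)\to\infty$. \eop

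\textbf{Remark:} The unbounded solution is not an effect of nonuniqueness. Each $\bar x_i$ visits a compact subset of $(0,\infty)$ only during a bounded time interval. The margins therefore allow $f$ to be replaced by a nonlinearity that is locally Lipschitz on the open positive orthant, where the solution stays.

\section{Conclusions}
\label{sec:conc}

We have determined when a switched positive system with diagonal nonlinearities and one constant delay is robustly absolutely stable. Locally, and globally for nonlinearities bounded away from zero at infinity, the criterion is $(C_p)$ for some $p\geq1$. With no restriction at infinity and $n\geq2$, only $p=1$ remains, and the sufficient condition of \cite{AM} is exact.

Our necessity proofs add modes in which some rows are replaced by pure damping. They do not show that the conditions are necessary for a single given family, or for stability under small perturbations alone. We leave those questions open for $n\geq2$, together with the case of several delays.

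\end{document}
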